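# Global Residual Bound and Local Convergence of the Method of Successive Projections for Definable Sets in Euclidean Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The method of successive projections (MOSP) seeks a common point of several sets by projecting onto them in turn. With two sets, the gap between consecutive iterates cannot increase. With three or more, this descent property is lost. We show that it is recovered, up to a constant factor, for closed subsets of a Euclidean space which are definable in an o-minimal structure: the largest distance to the sets never exceeds a constant multiple of its initial value. The starting point is arbitrary and the sets need not intersect. For semialgebraic sets, the constant does not depend on the coefficients of the defining polynomials. We deduce that, for definable sets, every sequence started near the intersection converges to a common point, without convexity, regularity, or transversality. Relaxed projections and variable orders are allowed, provided that each set is used within a bounded delay.

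**Key Words.** Successive projections, nonconvex feasibility, o-minimal structures, descent methods, convergence.

## 1. Introduction

A feasibility problem asks for a point which satisfies several constraints at once. In nonlinear programming and in signal recovery, it takes the form: find

$$x\in S=\bigcap_{i=1}^m S_i,$$

where the $S_i$ are nonempty closed subsets of the Euclidean space $\mathbb R^n$. The method of successive projections (MOSP) sweeps through the sets, projecting onto each in turn. Its progress is measured by the *residual*

$$r(x)=\max_{1\le i\le m}\operatorname{dist}(x,S_i).$$

Combettes and Trussell (Ref. 1) extended the MOSP to nonconvex sets. Their theorem requires a start at a point of attraction, a property which is hard to check, and it leaves room for a continuum of cluster points. This raises two questions. What does the method do from an arbitrary starting point? Is it enough to start near a solution in order to converge to one?

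For $m=2$, one can build on the monotonicity of the gap. For $m\ge3$, the limit cycles are not the minimizers of any universal functional, even for convex sets (Ref. 2). The residual can also grow by an arbitrarily large factor on three analytic curves (Example 4.1).

Our objective is to answer both questions for sets definable in an o-minimal structure. This covers constraints written with polynomials, exponentials, logarithms, and analytic functions restricted to compact boxes. Let $x_t$ be the iterate after $t$ sweeps. We prove the following for such sets.

**(a)** There is a constant $C$ such that $r(x_t)\le Cr(x_0)$ for all $x_0$, all $t$, and all choices of projections, whether or not $S$ is empty. For cyclic projections onto semialgebraic sets, $C$ depends only on $n$, $m$, and the number and degrees of the defining polynomials.

**(b)** If the iterates stay in a ball of radius $R$, then all but $CR^2/\epsilon^2$ of them have a residual which is at most $\epsilon$ or lies in one of at most $C$ intervals $[r_j,Cr_j]$. These intervals depend only on the sets and the ball.

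**(c)** Every sequence started close enough to a point of $S$ converges to a point of $S$. In particular, the continuum alternative of Ref. 1 does not occur.

The main result is (a). The constants are not explicit.

Section 2 collects the tools from tame geometry, and Section 3 reviews earlier work. The results are proved in Section 4 and applied to signal restoration in Section 5. Section 6 concludes the paper.

## 2. Definable Sets in Euclidean Spaces

The closed ball of center $c$ and radius $R$ is $B(c,R)$. We put $\operatorname{dist}(x,\varnothing)=+\infty$ and $\dim\varnothing=-1$.

**2.1. Brief Review of O-Minimal Structures.** An o-minimal structure is a class of subsets of the spaces $\mathbb R^n$, called *definable*, which contains the semialgebraic sets and is stable under Boolean operations, products, and linear projections. Its members in $\mathbb R$ must be finite unions of points and intervals. A map is definable if its graph is. Every o-minimal structure is contained in one in which the exponential is definable (Ref. 3), and we fix such a structure.

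We use freely the following facts (Refs. 4, 5).

- First-order formulas in definable sets describe definable sets, and choices can be made definably.
- Definable sets admit finite decompositions into $C^2$ cells. Taking closures does not raise their dimension.
- Definable functions of one variable are piecewise $C^2$ and monotone.
- In a definable family, the numbers of cells, connected components, and monotone pieces are uniformly bounded.
- Given finitely many definable functions on subsets of $\mathbb R^k$, one can remove a closed definable set of dimension less than $k$ so that, on each remaining component, each function is either nowhere defined or $C^2$ with constant sign (possibly zero).

**Convention.** All definable objects may depend definably on a parameter, which is not written. A *constant* is independent of this parameter, and *bounded* means bounded by a constant. Dimensions are taken at a fixed value of the parameter. A variable is *frozen* by adjoining it to the parameter. The letter $C$ denotes constants which may change from line to line.

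**2.2. Flat Graphs and Gradients.** Let $E$ be a $k$-dimensional subspace of $\mathbb R^n$, let $P$ be the orthogonal projection onto $E$, and let $0<\alpha\le1/10$. An *$\alpha$-graph* over $E$ is a set $\Gamma=z(E)$, where $z(q)=q+\psi(q)$ and $\psi:E\to E^\perp$ is $\alpha$-Lipschitz. Then $z$ is 2-Lipschitz and $\|x-z(Px)\|\le2\operatorname{dist}(x,\Gamma)$.

**Lemma 2.1.** For each constant $\alpha$, a definable set of dimension at most $k$ is covered by finitely many definable $\alpha$-graphs over $k$-dimensional subspaces. The subspaces do not depend on the parameter.

**Proof.** Partition the set into $C^1$ cells, on each of which all tangent vectors make an angle at most $\alpha'$ with one subspace $E$ from a finite list. By the theorem of Kurdyka and Parusiński (Ref. 6), each cell splits, uniformly in the parameter, into finitely many definable pieces with the following property. Any two points $x,y$ of a piece are joined in it by a piecewise smooth arc of length at most $c_n\|x-y\|$, where $c_n$ depends only on $n$.

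On a piece, $\|(x-y)-P(x-y)\|\le\alpha'c_n\|x-y\|$. The piece is therefore the graph of a map whose Lipschitz constant $\alpha''$ tends to zero with $\alpha'$. Extend each coordinate $\psi_i$ of this map to $E$ by $\inf_{q'}\{\psi_i(q')+\alpha''\|q-q'\|\}$. □

The next estimates are classical.

**Lemma 2.2.** Let $g$ be a definable function on a subset of $E$, and let $\delta>0$. There is a closed definable set $Z\subset E$, with $\dim Z<k$, such that the following holds. If $q$ is in the domain of $g$ and $\ell=\operatorname{dist}(q,Z)>0$, then $g$ is $C^1$ on the open ball of center $q$ and radius $\ell$, and:

(i) $\|\nabla g(q)\|\le2n\sup|g|/\ell$ if $g$ is bounded;

(ii) $\|\nabla g\|\le\delta$ on this ball if $g\ge0$ and $g(q)<\delta\ell/n$.

**Proof.** Choose $Z$ so that, on each component of its complement, $g$ is undefined, or is $C^2$ with $\partial_i^2g$ and $\partial_ig\pm\delta/n$ of constant sign. Along the $i$th axis through $q$, the function $\partial_ig$ is monotone. On one side of $q$, it thus keeps its sign and has modulus at least $|\partial_ig(q)|$. This gives (i). If $|\partial_ig|>\delta/n$ somewhere on the ball, the same holds throughout, and $g\ge0$ forces $g(q)\ge\delta\ell/n$. This gives (ii). □

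**2.3. Forms along Definable Curves.** A *form* on a definable set $Q$ is a finite sum $\omega=\sum g_i\,dh_i$, where $g_i,h_i$ are definable functions. Along a definable curve in $Q$, with the parameter fixed, it takes the value $\sum g_ih_i'$ at all but finitely many times.

**Definition 2.1.** Let $\mu\ge0$ be definable on $Q$. We write $\omega=\mathrm{BV}(\mu)$ if there are finitely many bounded definable functions $\beta_j$ on $Q$ such that

$$|\omega|\le\mu\sum_j|d\beta_j| \tag{1}$$

along every definable curve, at all but finitely many times.

Such estimates can be added, multiplied by bounded definable functions, and pulled back by definable maps. They pass to finite unions. Auxiliary variables which do not appear in $\omega$ or $\mu$ can be eliminated, by choosing them definably in terms of the others.

The form which matters to us is

$$\Theta(x,y)=\langle y-x,\,dx+dy\rangle .$$

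**Lemma 2.3.** Let $x,y,c$, and $R>0$ be definable functions with $x,y\in B(c,CR)$. Then

$$\Theta(x,y)=2\langle y-x,dc\rangle+\big(\|y-c\|^2-\|x-c\|^2\big)\frac{dR}R+\mathrm{BV}(R\|y-x\|). \tag{2}$$

If also $z\in B(c,CR)$, then

$$\Theta(x,y)+\Theta(y,z)=\Theta(x,z)+\mathrm{BV}(R^2). \tag{3}$$

**Proof.** The vector $\beta=(x+y-2c)/R$ is bounded, and $dx+dy=2\,dc+\beta\,dR+R\,d\beta$. This gives (2). The two main terms of (2) telescope, which gives (3). □

## 3. Method of Successive Projections: Earlier Results

**Definition 3.1.** Fix constants $T\ge m$ and $\lambda_0\in(0,1]$. A *sweep* from $x$ to $y$ is a sequence $x=y_0,\dots,y_{T'}=y$, with $T'\le T$, such that

$$y_j=y_{j-1}+\lambda_j(p_j-y_{j-1}),\qquad\lambda_0\le\lambda_j\le2-\lambda_0 .$$

Here $p_j$ is any nearest point to $y_{j-1}$ in a set $S_{i_j}$, and each of the $m$ sets is used at least once. A *sequence of successive projections* (SOSP) is a sequence $\{x_t\}_{t\ge0}$ in which each term is obtained from the preceding one by a sweep.

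The classical method has $T=m$, $\lambda_j=1$, and a fixed order. It converges for intersecting convex sets (Ref. 7), with known rates when they are also semialgebraic (Ref. 8). For closed sets with bounded nonempty intersection, a SOSP issued from a point of attraction converges to a point of $S$ or has a continuum of cluster points in $S$ (Ref. 1). Bauschke and Noll (Ref. 9) showed that the second case can occur.

For two nonconvex sets, transversality gives local linear convergence (Refs. 10, 11). Without it, Drusvyatskiy, Ioffe, and Lewis (Ref. 11) proved that the distance to $S$ tends to zero locally for two semialgebraic sets, one of them bounded. Noll and Rondepierre (Ref. 12) obtained convergence of the iterates for two subanalytic sets under a Hölder regularity condition.

For $m\ge3$ nonconvex sets, Luke, Thao, and Tam (Ref. 13) gave local results, including inconsistent problems, under regularity and subtransversality assumptions. Averaged and proximal variants of the method do have an objective function, and can be treated through Kurdyka's inequality (Refs. 14, 15). We know of no earlier global bound of type (a).

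Several ideas below have predecessors. Theorem 4.1 contains a nonlinear analog of the inequality of Kirchheim, Kopecká, and Müller (Ref. 16), who bounded the squared displacement of a product of projections onto subspaces by the sum of the squared steps. Lemma 4.1 is in the spirit of Yomdin's quantitative Sard theorem (Ref. 17). The extremal curve in Theorem 4.4 follows Ref. 14. Lai and Song (Ref. 18) tracked subgradient sequences near the strata of a Lipschitz stratification. Such stratifications do not exist in every o-minimal structure, and we do not use them.

## 4. Method of Successive Projections for Definable Sets

We first show that sweeps satisfy a differential relation along definable curves. We then show that the relation survives the composition of any number of sweeps of comparable size. Finally, we prove that it forbids a large increase of the residual.

**4.1. Balanced Relations.** A *step* is a tuple $(x,y,\mu,\sigma,\tau)$, with origin $x\in\mathbb R^n$, end $y\in\mathbb R^n$, *mass* $\mu>0$, *charge* $\sigma\in\mathbb R$, and *level* $\tau\in\mathbb R$.

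**Definition 4.1.** A definable set $\mathcal R$ of steps is a *balanced relation* if the masses have a positive infimum at each level and if, on $\mathcal R$,

$$\|y-x\|^2\le C\mu,\qquad\Theta(x,y)+\sigma\,d\tau=\mathrm{BV}(\mu). \tag{4}$$

It is a *descent relation* if, in addition, $\sigma=\mu$ and the masses have a positive infimum over each compact interval of levels.

Finite unions of balanced relations are balanced. A relation remains balanced if we add the reversed steps $(y,x,\mu,-\sigma,\tau)$, or allow the masses to be divided by a bounded factor.

**Proposition 4.1.** To each sweep from $x\notin S$ to $y$, attach

$$\mu=\sum_j\lambda_j(2-\lambda_j)\|y_{j-1}-p_j\|^2,\qquad\tau=\log\sqrt\mu .$$

The steps $(x,y,\mu,\mu,\tau)$ form a descent relation. Moreover,

$$C^{-1}r(x)\le\sqrt\mu\le Cr(x),\qquad r(y)\le3^Tr(x). \tag{5}$$

**Proof.** Put $R=\sqrt\mu$. All the points $y_j,p_j$ lie in $B(x,CR)$, so that $r(x)\le CR$. Also $\|y_{j-1}-p_j\|\le r(y_{j-1})$, whence $r(y_j)\le3r(y_{j-1})$. This proves (5).

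Along a definable curve of sweeps, the index $i_j$ is piecewise constant and $p_j$ moves in $S_{i_j}$. Since $p_j$ is a nearest point, $\langle y_{j-1}-p_j,dp_j\rangle=0$. Hence (2), with $c=p_j$, gives

$$\Theta(y_{j-1},y_j)=-\lambda_j(2-\lambda_j)\|y_{j-1}-p_j\|^2\,dR/R+\mathrm{BV}(\mu).$$

Sum over $j$, and use (3) and $d\tau=dR/R$. □

**Lemma 4.1.** Let $\mathcal R$ be balanced with $\sigma=\mu$, and let $C_*$ be a constant. For a ball $B(c,R)$, consider the steps with $x,y\in B(c,R)$ and $R^2\le C_*\mu$. Their levels form a set of measure at most a constant independent of the ball.

**Proof.** Freeze $c$ and $R$. By (2), $\Theta(x,y)=\mathrm{BV}(\mu)$ on these steps, so that $d\tau=\mathrm{BV}(1)$. Choose one step definably at each level and integrate (1). Each $\beta_j$ is bounded and has a bounded number of monotone pieces. □

**Lemma 4.2.** Let $\Gamma_\tau$ be a definable family of $\alpha$-graphs over $E$, with $\dim E=k$. Let $\mathcal R$ be a balanced relation on which $\operatorname{dist}(x,\Gamma_\tau)^2\le C\mu$. There is a definable family $Z_\tau\subset E$, with $\dim Z_\tau<k$, such that every step satisfies

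$$\|P(y-x)\|\le2\alpha\|y-x\|+C\mu/\operatorname{dist}(Px,Z_\tau). \tag{6}$$

**Proof.** Freeze $\tau$. Let $g(q)$ be the supremum of $(\|P(y-x)\|-2\alpha\|y-x\|)/\mu$ over the steps with $Px=q$. It is not $+\infty$, since the masses have a positive infimum. Where $g>0$, choose definably a step which attains at least $g/2$. Write $R=\sqrt\mu$ and $(x+y)/2=z(q)+R\chi$, with $\chi$ bounded.

Apply Lemma 2.2, with a small constant $\delta$, to $R$, to the coordinates of $z$ and $\chi$, and to the functions $\beta_j$ implicit in (4). Let $Z_\tau$ be the union of the resulting sets, and let $\ell=\operatorname{dist}(q,Z_\tau)>0$.

If $R\ge\delta\ell/n$, then $g\le C/R\le C/\ell$. Otherwise, the derivative of $R\chi$ at $q$ has norm at most $C\delta\le\alpha$. Evaluate (4) on the line through $q$ with unit direction $P(y-x)/\|P(y-x)\|$. We obtain

$$\mu g\le2\big(\|P(y-x)\|-2\alpha\|y-x\|\big)\le\Theta(x,y)\le C\mu/\ell .\qquad\square$$

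**4.2. Summation of Steps.** A *chain* is a finite sequence of steps $(x_t,x_{t+1},\mu_t,\sigma_t,\tau)$, $0\le t<N$, of the same level. Its *sum* is the step $(x_0,x_N,\sum\mu_t,\sum\sigma_t,\tau)$. A class of chains is *summable* if all their sums lie in one balanced relation.

By (3), the chains of bounded length in a balanced relation are summable. In the constructions below, the lower bound on the masses is kept by discarding steps whose mass is below the original infimum at their level.

**Theorem 4.1.** The class of all chains in a balanced relation $\mathcal R$ is summable.

**Proof.** *Step 1: Chains in a ball.* Fix a constant $C_*$. We show that the chains whose vertices lie in some ball $B(c,R)$, with $R\|x_{t+1}-x_t\|\le C_*\mu_t$ for all $t$, are summable.

To a step in this ball, attach the vector

$$\chi=(\chi_1,\chi_2,\chi_3)=\mu^{-1}\big(y-x,\ \|y-c\|^2-\|x-c\|^2,\ \sigma\big)\in\mathbb R^{n+2}.$$

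Let $X(c,R,\tau)$ be the set of these vectors for the steps of $\mathcal R$ in the ball with $R\|y-x\|\le C_*\mu$. By (2) and (4), on the set of all $(\chi,c,R,\tau)$ with $\chi\in X(c,R,\tau)$,

$$2\langle\chi_1,dc\rangle+\chi_2\,dR/R+\chi_3\,d\tau=\mathrm{BV}(1),\qquad R\|\chi_1\|\le C_*. \tag{7}$$

By Carathéodory's theorem, each point of the convex hull of $X(c,R,\tau)$ is a convex combination of $n+3$ of its points. Treating these points and their weights as auxiliary variables, we see that (7) also holds for the convex hulls.

The vector attached to the sum of a chain is the mass-weighted average of those of its steps, so it lies in the convex hull. By (2) and (7), the steps in a ball whose vector lies in the corresponding hull satisfy (4).

*Step 2: Wide steps.* In Steps 2–4, $\Gamma_\tau$ is a definable family of $(1/10)$-graphs of dimension $k$. We consider only steps such that, for a given constant $C$,

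$$\operatorname{dist}(x,\Gamma_\tau)^2\le C\mu. \tag{8}$$

Choose definably a nearest point $p(x)\in\Gamma_\tau$. Put $\eta(x)=\|x-p(x)\|$ and $\hat x=(p(x),\eta(x))$. Call a step *wide* if

$$\|\hat y-\hat x\|\ge\tfrac13\max\{\eta(x),\eta(y)\}.$$

Starting from a vertex $x$ of a chain, stop at the first later vertex $y$ with $\|\hat y-\hat x\|\ge\eta(x)/2$. The sum of this block is wide. The vertices before $y$ lie in $B(p(x),2\eta(x))$, at distance at least $\eta(x)/2$ from $\Gamma_\tau$. By (8), Step 1 applies to the block without its last step. If $\eta(x)=0$, the block is a single step.

Thus every chain splits into blocks whose sums are wide steps of a fixed balanced relation satisfying (8), followed by a remainder covered by Step 1.

*Step 3: Moving the vertices onto the graph.* Let $(x,y,\mu,\sigma,\tau)$ be one of these wide steps, or the reverse of one. We construct definably $u\in\Gamma_\tau$ and $\sigma'\in\mathbb R$ such that the steps $(x,u,\mu,\sigma',\tau)$ form a balanced relation. If $\eta(x)=0$, take $u=x$ and $\sigma'=0$. Otherwise, write $p=p(x)$, $\tilde p=p(y)$, $\eta=\eta(x)$, $\tilde\eta=\eta(y)$, and $R=\sqrt\mu$. Let $\equiv$ denote equality up to $\mathrm{BV}(\mu)$ and a definable multiple of $d\tau$.

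Decompose $\{(\tau,p):p\in\Gamma_\tau\}$ into $C^1$ cells, with $\tau$ as first coordinate. Let $F_0$ be the tangent space at $p$ to the $\tau$-slice of the cell containing $(\tau,p)$. If $\nu\perp F_0$, then $\langle\nu,dp\rangle$ vanishes on the vectors tangent to the cell which are annihilated by $d\tau$. Hence $\langle\nu,dp\rangle\equiv0$. This applies to $\nu=x-p$. For $u\in B(p,CR)$, formula (2) now gives

$$\Theta(x,u)\equiv2\langle u-p,dp\rangle+(\|u-p\|^2-\eta^2)\,dR/R. \tag{9}$$

Likewise $\Theta(\tilde p,y)\equiv\tilde\eta^2dR/R$. By (3), (4), and (9),

$$0\equiv\Theta(x,y)\equiv2\langle\tilde p-p,dp\rangle+a\,dR/R,\qquad a=\|\tilde p-p\|^2+\tilde\eta^2-\eta^2. \tag{10}$$

The space $F_0$ is the graph of a linear map of norm at most $1/10$ on a subspace of $E$. Extend this map by zero on the orthogonal complement in $E$. Let $F\supset F_0$ be its graph, and let $P_F$ be the orthogonal projection onto $F$. Every chord $\nu$ of $\Gamma_\tau$ satisfies $\|\nu-P_F\nu\|\le\|P\nu\|/5$. By the contraction principle, $P_F$ maps $\Gamma_\tau$ bijectively onto $F$, and its inverse is $\sqrt2$-Lipschitz.

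For real $\lambda$, define $u(\lambda)\in\Gamma_\tau$ by $P_F(u(\lambda)-p)=\lambda P_F(\tilde p-p)$. The continuous function

$$\varphi(\lambda)=\|u(\lambda)-p\|^2-\lambda a$$

vanishes at zero. Wideness and $(\tilde\eta-\eta)^2\le|\tilde\eta^2-\eta^2|$ give $2\|\tilde p-p\|^2+|a|\ge\eta^2/9$. If $|\lambda|=9$ and $\lambda a\le0$, then

$$\varphi(\lambda)\ge\tfrac{81}2\|\tilde p-p\|^2+9|a|\ge\eta^2 .$$

Hence $\varphi(\lambda)=\eta^2$ for some $|\lambda|\le9$. For $u=u(\lambda)$, we have $\|u-p\|\le CR$. Moreover, the right-hand side of (9) equals $\lambda$ times that of (10), up to a multiple of $d\tau$. Therefore $\Theta(x,u)\equiv0$, which provides $\sigma'$.

Now take a chain of wide steps. At each vertex $x_t$, apply this construction to the adjacent step of smaller mass, and obtain $u_t$. The sums of the three-step chains

$$u_t\to x_t\to x_{t+1}\to u_{t+1}$$

lie in a balanced relation $\mathcal R_\Gamma$ whose steps have both ends on $\Gamma_\tau$. The chain $x_0\to u_0\to\dots\to u_N\to x_N$ has the same total charge as the original one, and between one and five times its mass.

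*Step 4: Light chains.* Apply Lemma 4.2 to $\mathcal R_\Gamma$, and let $W_\tau\subset\Gamma_\tau$ be the set of points above $Z_\tau$. Then $\dim W_\tau<k$. Since $\|P\nu\|\ge0.9\|\nu\|$ for chords $\nu$ of $\Gamma_\tau$, every step of $\mathcal R_\Gamma$ from $u$ to $\tilde u$ satisfies

$$\|\tilde u-u\|\le C\mu/\operatorname{dist}(u,W_\tau). \tag{11}$$

Let $\delta$ be a small constant. Call a chain *$\ell$-light* if its mass is at most $\delta^2\ell^2$ and its vertices lie in $B(x_0,\delta\ell)$. Suppose that a chain satisfying (8) is $\ell$-light for a finite $\ell\le\operatorname{dist}(x_0,W_\tau)$. The points $u_t$ produced by Steps 2 and 3 then lie in $B(x_0,\ell/2)$. By (11), Step 1 applies to the chain of the $u_t$, with $R=\ell$. Hence these light chains are summable.

*Step 5: Induction.* We prove the theorem for relations on which $\operatorname{dist}(x,Y_\tau)^2\le C\mu$, where $Y_\tau$ is the union of $N_0$ definable $(1/10)$-graphs of dimension $k$ and a definable set of smaller dimension. The choice $Y_\tau=\mathbb R^n$ gives the general case.

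We use induction on $k$, and then on $N_0$. If $N_0=0$, Lemma 2.1 lowers $k$; if also $k=0$, there are no steps. Otherwise, write $Y_\tau=\Gamma_\tau\cup Y'_\tau$, where $Y'_\tau$ has one graph fewer. Let $W_\tau$ be given by Step 4.

For a chain with origin $x_0$, put $\ell=\operatorname{dist}(x_0,Y'_\tau\cup W_\tau)$. If $\ell=+\infty$, Step 4 covers the whole chain. Otherwise, take its longest $\ell$-light initial segment, which may be empty. For small $\delta$, the steps of this segment are too far from $Y'_\tau$ to satisfy $\operatorname{dist}(x,Y'_\tau)^2\le C\mu$. They therefore satisfy (8), and Step 4 applies.

If the chain is not exhausted, append the next step. The blocks so obtained are summable and are not $\ell$-light. Their mass $\mu$ exceeds $\delta^2\ell^2$, or their displacement exceeds $\delta\ell$. By (4), $\ell^2\le C\mu$ in both cases.

Repeating this operation splits the chain into such blocks and a light remainder. The sums of the blocks lie in a balanced relation with $\operatorname{dist}(x,Y'_\tau\cup W_\tau)^2\le C\mu$. The induction hypothesis applies to it. □

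**4.3. Impossibility of Long Ascents.** We need an elementary lemma. It says that a displacement which follows an affine field for a long time cannot point against that field.

**Lemma 4.3.** Let $C_1,\Lambda\ge1$ and $\gamma=1/(1000C_1)$. There is $G>\Lambda$ with the following property. In a Euclidean space, let $x,y$ be points, let $D>0$, and let $\xi(p)=\xi(x)+\kappa(p-x)$, with $\kappa\in\mathbb R$. Let $\zeta$ be a $C^1$ curve on $[f_1,f_2]$, with $f_2-f_1\ge G$. Denote by $o_1$ and $o_2$ the diameters of $\zeta([f_1,f_1+\Lambda])$ and $\zeta([f_2-\Lambda,f_2])$. Put

$$h=\|y-x\|,\qquad V=\max\{\|\xi(x)\|,\|\xi(y)\|\},\qquad\eta=\gamma h+\frac{\gamma V}{1+|\kappa|}.$$

Then the following conditions cannot all hold:

(i) $\langle y-x,\xi(x)+\xi(y)\rangle\le-D^2/2$;

(ii) for each $f\in[f_1,f_2]$, there is $\theta\in[1/2,2]$ with $\|\theta\zeta'(f)-\xi(\zeta(f))\|\le\gamma V$;

(iii) $\|x-\zeta(f_1)\|\le C_1\min\{o_1,D\}+\eta$ and $\|y-\zeta(f_2)\|\le C_1\min\{o_2,D\}+\eta$.

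**Proof.** Suppose that they hold. They are preserved when we exchange $x$ and $y$, reverse $\zeta$, and replace $\xi$ by $-\xi$. So let $\kappa\ge0$. By (i), $\|\xi(y)\|^2-\|\xi(x)\|^2\le-\kappa D^2/2$. Hence

$$V=\|\xi(x)\|>0,\qquad\kappa D^2\le2V^2,\qquad\kappa h\le2V,\qquad\kappa\eta\le3\gamma V .$$

Put $g=\xi\circ\zeta$, so that $g'=\kappa\zeta'$. Wherever $\|g\|\ge2\gamma V$, condition (ii) gives

$$\|g\|'\ge\kappa\|g\|/4\ge\|g'\|/12. \tag{12}$$

Consequently,

$$\|g(f)\|\le\max\{2\gamma V,\ e^{-\kappa(f_2-f)/4}\|g(f_2)\|\}. \tag{13}$$

*Case 1: $\kappa\ge\gamma/(C_1\Lambda)$.* By (iii), $\|g(f_2)\|\le(2+C_1\sqrt{2\kappa})V$. For $G$ large, uniformly in such $\kappa$, (13) gives $\|g\|\le2\gamma V$ on $[f_1,f_1+\Lambda]$. Then $\kappa o_1\le4\gamma V$, and

$$V\le\|g(f_1)\|+\kappa(C_1o_1+\eta)\le(5+4C_1)\gamma V<V,$$

a contradiction.

*Case 2: $\kappa<\gamma/(C_1\Lambda)$.* Let $\bar g=\max\|g\|$. By (ii), $o_i\le2\Lambda(\bar g+\gamma V)$. By (13) and (iii), $\bar g\le V+2\gamma(\bar g+\gamma V)+3\gamma V$. Thus $\bar g\le2V$, $o_i\le5\Lambda V$, and

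$$\|g(f_1)-\xi(x)\|\le8\gamma V,\qquad\|g(f_2)-\xi(y)\|\le8\gamma V .$$

So (12) holds throughout, $\|g\|$ increases by at most $16\gamma V$, and the curve $g$ has length at most $192\gamma V$.

Put $\bar\xi=(\xi(x)+\xi(y))/2$. We obtain $0.89V\le\|\bar\xi\|\le V$ and $\|\theta\zeta'-\bar\xi\|\le0.21V$. Hence $\|\zeta'\|\ge V/3$ and $\langle\zeta',\bar\xi\rangle\ge\|\zeta'\|\|\bar\xi\|/2$.

Let $l\ge GV/3$ be the length of $\zeta$, and let $c=\|x-\zeta(f_1)\|+\|y-\zeta(f_2)\|$. From (iii) and $h\le l+c$, we get $c\le12C_1\Lambda V+3\gamma l$. This is less than $l/2$ if $G\ge100C_1\Lambda$. Then $\langle y-x,\bar\xi\rangle\ge(l/2-c)\|\bar\xi\|>0$, contrary to (i). □

**Theorem 4.2.** Let $\mathcal R$ be a descent relation and $b>0$ a constant. Call *walk* a finite sequence of steps $(x_t,x_{t+1},\mu_t,\mu_t,\tau_t)\in\mathcal R$ with $\tau_{t+1}\le\tau_t+b$. There is a constant $A$ such that $\tau_t\le\tau_0+A$ along every walk.

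**Proof.** Let $A$ be any constant. If $|f-\tau|\le A$, then $df=d\tau+\mathrm{BV}(1)$. We may therefore shift the levels in $\mathcal R$ by at most $A$ and keep a balanced relation. Theorem 4.1 then gives a balanced relation $\mathcal R[A]$, with $\sigma=\mu$, which contains $(x,y,\mu,\mu,\tau)$ whenever a walk from $x$ to $y$ of total mass $\mu$ has all its levels within $A$ of $\tau$.

An *ascent* of height $A$ from $\tau$ is a walk with levels in $[\tau,\tau+A+b]$, the first at most $\tau+b$ and the last at least $\tau+A$. Any walk which starts at a level at most $\tau+b$ and reaches $\tau+A$ contains such an ascent. It ends at the first step of level at least $\tau+A$, and begins at the last step until then of level at most $\tau+b$. Ascents extracted in this way from levels more than $A+b$ apart are disjoint and occur in the order of their levels.

We prove the following statement for $k=n,n-1,\dots,-1$.

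> $(\mathrm H_k)$ There are a constant $A_k$ and a definable family $Y_\tau\subset\mathbb R^n$, with $\dim Y_\tau\le k$, such that every ascent of height $A_k$ from $\tau$, with origin $x$ and total mass $\mu$, satisfies $\operatorname{dist}(x,Y_\tau)^2\le C\mu$.

Statement $(\mathrm H_n)$ is trivial. Statement $(\mathrm H_{-1})$ says that there is no ascent of height $A_{-1}$, which proves the theorem. Assume $(\mathrm H_k)$, with $k\ge0$.

*Step 1: Reference curves.* Let $\mathcal H$ consist of the steps of $\mathcal R[A_k+b]$ which satisfy the inequality in $(\mathrm H_k)$. Choose $C_0\ge1$ such that, on $\mathcal H$,

$$\|y-x\|\le C_0\sqrt\mu,\qquad2\operatorname{dist}(x,Y_\tau)\le C_0\sqrt\mu .$$

By Lemma 4.1, there is a constant $\Lambda\ge1$ with this property:

> $(*)$ The steps of $\mathcal H$ with mass at least $R^2/4$ and both ends in a given ball of radius $5C_0R$ do not occupy all the levels of an interval of length $\Lambda$.

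Put $C_1=50C_0$, take $\gamma$ and $G$ from Lemma 4.3, and put $\alpha=\gamma/(2C_1)$. Cover $Y_\tau$ by finitely many $\alpha$-graphs $z_v(E_v,\tau)$, and let $P_v$ be the projection onto $E_v$.

Let $\Sigma_v\subset E_v\times\mathbb R\times(0,\infty)$ be the set of $(q,f,R)$ for which $\mathcal H$ has a step of level $f$ and mass $R^2$ with origin in $B(z_v(q,f),C_0R)$. Take a cell decomposition compatible with $\Sigma_v$. Over each cell of $E_v\times\mathbb R$, it consists of the graphs of continuous functions $0<\rho_{v1}<\rho_{v2}<\cdots$ and the bands which they delimit. Put $\rho_{v0}=0$, and extend each $\rho_{vw}$ by zero where it is undefined. Identifying $\mathbb R^n$ with $\mathbb R^n\times\{0\}$, set

$$\zeta_{vw}(q,f)=(z_v(q,f),\rho_{vw}(q,f))\in\mathbb R^{n+1}.$$

Let $J$ be the number of *labels* $(v,w)$. Put $G'=G+2\Lambda+A_k+b+1$ and $A'=(J+2)G'$.

*Step 2: Links.* A *link* of label $(v,w)$ at $(q,\tau)$ consists of a step $(x,y,D^2,D^2,\tau)\in\mathcal R[A']$ and numbers $f_1,f_2$ within $A'$ of $\tau$, subject to the following conditions. Writing $\zeta=\zeta_{vw}(q,\cdot)$ and $u=\|P_v(y-x)\|$, and defining $o_1,o_2$ as in Lemma 4.3, we require

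$$P_vx=q,\qquad\|x-z_v(q,\tau)\|\le C_0D,\qquad f_2-f_1\ge G, \tag{14}$$

$$\|x-\zeta(f_1)\|\le C_1\min\{o_1,D\},\qquad\|y-\zeta(f_2)\|\le C_1\min\{o_2,D\}+C_1u, \tag{15}$$

and that each coordinate of $\zeta$ be monotone on $[f_1,f_2]$. It follows that $y$ and $\zeta([f_1,f_2])$ lie within $C_2D$ of $x$, for a constant $C_2$.

For each label, and each $(q,\tau)$ at which a link exists, select one definably so that $D(q,\tau)$ is at most twice its infimum. Where the derivatives exist, put

$$\kappa=\partial_\tau D/D,\qquad\xi(p)=\partial_\tau x+\kappa(p-x).$$

Select also $f_*(q,\tau)\in[f_1,f_2]$, so that condition (ii) of Lemma 4.3 fails at $f_*$ if it fails anywhere. Let $\mathcal B$ be the following finite list of bounded definable functions of $(q,\tau)$:

- the functions $\beta_j$ implicit in (4) for $\mathcal R[A']$, evaluated at the selected link;
- the function $f_*-\tau$;
- the coordinates of $(y-x)/D$ and $(\zeta(f_*)-x)/D$.

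Fix a constant $\epsilon>0$, small in terms of $n$, $\gamma$, $C_2$, and the length of this list.

*Step 3: The new exceptional set.* For each $v$, choose a closed definable set $N_v\subset E_v\times\mathbb R$, of dimension at most $k$, with these properties.

- It contains the nonopen base cells of Step 1.
- On each component of its complement, $\zeta_{vw}$, the selected links, and the functions in $\mathcal B$ are $C^1$ or nowhere defined. The signs of $\partial_\tau D$, of the coordinates of $\partial_f\zeta_{vw}$, and of $\partial_\tau\beta\pm\epsilon$ for $\beta\in\mathcal B$ are constant there.
- Its slice at each level $\tau$ contains the sets given by Lemma 2.2 for $\rho_{vw}(\cdot,\tau)$ and $D(\cdot,\tau)$, with $\delta=\alpha$.
- This slice also contains the set $Z_\tau$ of Lemma 4.2 for the steps of $\mathcal R[A']$ with $\|x-z_v(P_vx,\tau)\|\le C_0\sqrt\mu$.

Put $\hat N_\tau=\bigcup_v\{z_v(q,\tau):(q,\tau)\in N_v\}$. It has dimension less than $k$, except at a bounded number of levels. For a large integer constant $L$, let $Y'_\tau$ be the union of those sets among $\hat N_\tau,\hat N_{\tau+1},\dots,\hat N_{\tau+L}$ which have dimension less than $k$.

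Consider an ascent of height $L$ from $\bar\tau$, with origin $x_0$ and mass $\mu$. By (4) for $\mathcal R[L+b]$, its vertices lie in $B(x_0,R_0)$, where $R_0=C\sqrt\mu\ge\sqrt\mu$. Let $\ell=MR_0$, where the constant $M$ is large and is chosen after $L$. To prove $(\mathrm H_{k-1})$, we assume

$$\operatorname{dist}(x_0,Y'_{\bar\tau})>\ell$$

and derive a contradiction.

The levels $\tau\in[\bar\tau,\bar\tau+L]$ at which $\hat N_\tau$ meets $B(x_0,\ell)$ form a bounded number of intervals. They include a bounded number of the points $\bar\tau+j$, so their total length is bounded. For each $v$, the condition

$$\|z_v(P_vx_0,\tau)-x_0\|\le\ell/2 \tag{16}$$

also changes its truth value a bounded number of times. All these bounds are independent of $L$ and $M$, since $x_0$ and $\ell$ can be frozen.

By taking $L$ large, we thus obtain an interval $I\subset[\bar\tau,\bar\tau+L]$, as long as we wish, on which $\hat N_\tau$ misses $B(x_0,\ell)$ and each condition (16) is always true or always false. Call $v$ *active* if it is true. For active $v$, the box

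$$\{q\in E_v:\|q-P_vx_0\|\le\ell/4\}\times I$$

misses $N_v$. It therefore lies in one base cell. We take $I$ longer than $(J+5)A'$ and than every $2\sup|\beta|/\epsilon$. The sign conditions then force

$$|\partial_\tau\beta|\le\epsilon\qquad(\beta\in\mathcal B) \tag{17}$$

on the box, for each label whose links exist there. The projections by $P_v$ of the vertices of the ascent are within $2R_0$ of each other. They are at distance at least $\ell/5$ from the slices of $N_v$ at the levels of $I$.

*Step 4: The ascent contains links.* Extract an ascent of height $A_k$ from a level $\tau\in I$, at distance more than $A'$ from the ends of $I$. Let $x$ be its origin and $R^2$ its mass. For some $v$, the point $q=P_vx$ satisfies $\|x-z_v(q,\tau)\|\le C_0R$. Then $(q,\tau,R)\in\Sigma_v$, and $v$ is active because $M$ is large. We claim that there are $w$ and $f$ such that $|f-\tau|\le\Lambda$ and

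$$\|\zeta_{vw}(q,f)-z_v(q,\tau)\|\le2R, \tag{18}$$

$$\zeta_{vw}(q,\cdot)\text{ has diameter at least }R/2\text{ on both }[f-\Lambda,f]\text{ and }[f,f+\Lambda]. \tag{19}$$

If $w=0$ and $f=\tau$ do not work, then $z_v(q,\cdot)$ has diameter less than $R/2$ on an interval $I'$ of length $\Lambda$ with endpoint $\tau$. By $(*)$, the segment $\{q\}\times I'\times\{R\}$ is not contained in $\Sigma_v$. It therefore meets, at some level $f$, a graph $\rho_{vw}$ which lies in $\Sigma_v$ or borders a band contained in $\Sigma_v$. This gives (18).

If (19) failed, each level in one of its two intervals would carry a step of $\mathcal H$ with mass between $R^2/4$ and $9R^2/4$, and with both ends in $B(z_v(q,f),5C_0R)$. This contradicts $(*)$ and proves the claim. We give this short ascent the label $(v,w)$.

Now extract an ascent of height $(J+1)G'$ whose levels are more than $A'$ from the ends of $I$. Inside it, extract $J+1$ short ascents from levels spaced by $G'$. Two of them have the same label. Denote their data by $\tau_i,q_i,R_i,f_i$, with $\tau_1<\tau_2$.

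Let $x$ be the origin of the first and $y$ the end of the second. Let $D^2$ be the mass of the walk from $x$ to $y$, so that $R_1,R_2\le D\le R_0$. We check that this gives a link at $(q_1,\tau_1)$. Monotonicity holds on the box, and (14) is clear. The first inequality in (15) follows from (18) and (19).

For the second, note that $\|q_2-q_1\|\le u+C_0R_2$. By (19), there is $f\in[f_2-\Lambda,f_2]$ with

$$\|\zeta_{vw}(q_2,f)-\zeta_{vw}(q_2,f_2)\|=R_2/4 .$$

At the levels $f$ and $f_2$, we have $\rho_{vw}(q_2,\cdot)\le3R_0$. By Lemma 2.2(ii), $\rho_{vw}$ is $\alpha$-Lipschitz between $q_2$ and $q_1$ at both levels. The $E_v$-components cancel in $\zeta_{vw}(\cdot,f)-\zeta_{vw}(\cdot,f_2)$, so this difference is $4\alpha$-Lipschitz there. Hence

$$o_2\ge R_2/4-4\alpha(u+C_0R_2)\ge R_2/8-u .$$

It follows that $R_2\le8\min\{o_2,D\}+8u$. By (18),

$$\|y-\zeta_{vw}(q_1,f_2)\|\le(2C_0+2)R_2+2\|q_2-q_1\|\le6C_0R_2+2u .$$

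These two estimates give (15).

*Step 5: Contradiction.* The interval $I$ is long enough to produce $J+1$ such links, at levels at least 1 apart and more than $A'$ from its ends. Two of them have the same label. Let them be at $(q,\tau')$ and $(\tilde q,\tau'')$. The selected link of this label is defined on the whole box, and $D\le2R_0$ at both points.

By Lemma 2.2(ii), $D(q,\tau'')\le3R_0$. Since $D(q,\cdot)$ is monotone, the mean value theorem gives a level $\tau$ between $\tau'$ and $\tau''$ at which

$$(1+|\kappa|)D=D+|\partial_\tau D|\le6R_0. \tag{20}$$

We verify the conditions of Lemma 4.3 for the selected link at $(q,\tau)$. By (4) and (17),

$$\langle y-x,\partial_\tau x+\partial_\tau y\rangle\le-(1-C\epsilon)D^2,\qquad\|\partial_\tau y-\xi(y)\|\le C\epsilon D .$$

Since $h\le C_2D$, condition (i) follows. It implies $D^2\le4Vh$, and hence $D\le4C_2V$.

Differentiating $(\zeta(f_*)-x)/D$ and using (17), we get

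$$\|(\partial_\tau f_*)\,\zeta'(f_*)-\xi(\zeta(f_*))\|\le C\epsilon D\le\gamma V,\qquad|\partial_\tau f_*-1|\le\epsilon .$$

So (ii) holds at $f_*$. By the choice of $f_*$, it holds everywhere.

Finally, (6) and (20) give, for large $M$,

$$C_1u\le\gamma h+\frac{CD^2}{\ell}\le\gamma h+\frac{CD}{M(1+|\kappa|)}\le\gamma h+\frac{\gamma V}{1+|\kappa|}.$$

Thus (15) implies (iii). This contradicts Lemma 4.3 and proves $(\mathrm H_{k-1})$. □

**4.4. Residual Bound and Convergence Result.** We can now prove the main theorem.

**Theorem 4.3.** Let $S_1,\dots,S_m$ be nonempty closed definable subsets of $\mathbb R^n$, possibly depending definably on a parameter. Their intersection may be empty. There is a constant $C$, depending only on the definable family and on $T$ and $\lambda_0$, with the following properties.

(i) Every SOSP satisfies $r(x_t)\le Cr(x_s)$ whenever $t\ge s$.

(ii) For each ball of radius $R$, there are at most $C$ numbers $r_j>0$ such that, for every SOSP contained in the ball and every $\epsilon>0$,

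$$\#\Big\{t:\ r(x_t)>\epsilon,\ \ r(x_t)\notin\bigcup_j[r_j,Cr_j]\Big\}\le CR^2/\epsilon^2 .$$

For semialgebraic sets, $C$ depends only on $n$, $m$, $T$, $\lambda_0$, and the number and degrees of the defining polynomials.

**Proof.** A SOSP which reaches $S$ stays constant, so we consider only indices with $x_t\notin S$. Let $\mu_t$ and $\tau_t$ be the mass and level of the sweep issued from $x_t$. By (5), $\tau_{t+1}\le\tau_t+b$ for a constant $b$. Proposition 4.1 and Theorem 4.2 give $\tau_t\le\tau_s+A$ for $t\ge s$. By (5) again, this proves (i).

For $j\in\mathbb Z$, consider the block of consecutive indices

$$I_j=\{t:\ j<\min_{s\le t}\tau_s\le j+1\}. \tag{21}$$

Its levels lie in $(j,j+1+A]$. Each finite initial part of this block thus gives a step of level $j$ in $\mathcal R[A+1]$.

The levels at which this relation has a step with mass at least $R^2$ and both ends in the ball form a bounded number of intervals. By Lemma 4.1, their total length is bounded, so they contain a bounded number of integers $j$. For these integers, (5) places the residuals of the block in an interval $[r_j,Cr_j]$, with $r_j$ a constant multiple of $e^j$.

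For every other $j$, the block has at most $R^2e^{-2j}$ elements. It contains a residual above $\epsilon$ only if $e^j\ge\epsilon/C$. Summing over these $j$ proves (ii).

For the last assertion, take the coefficients as parameters. Only finitely many Boolean patterns can occur. □

**Theorem 4.4.** Let $S_1,\dots,S_m$ be fixed nonempty closed definable subsets of $\mathbb R^n$. For every compact set $K$ and every $\epsilon>0$, there is $\delta>0$ with the following property. Every SOSP with $x_0\in K$ and $r(x_0)\le\delta$ stays in $B(x_0,\epsilon)$ and converges to a point of $S$. Moreover,

$$\sum_tr(x_t)^2<+\infty,\qquad r(x_t)=o(t^{-1/2}).$$

**Proof.** Let $K'$ be a closed ball containing all points within $2\epsilon$ of $K$. Let $\Phi(\tau)$ be the supremum of $\min\{1,\sqrt\mu\}$ over the steps of $\mathcal R[A+1]$ of level $\tau$ with $x,y\in K'$. Put $\Phi(\tau)=0$ if there is none.

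We claim that $\Phi$ is integrable near $-\infty$. If it does not vanish there, choose definably a step with $\sqrt\mu\ge\Phi(\tau)/2$ at each sufficiently low level. The derivative of a bounded definable function tends to zero at $-\infty$. Hence (4) gives, for low $\tau$,

$$\mu/2\le|\langle y-x,x'+y'\rangle|\le C\sqrt\mu\,(\|x'\|+\|y'\|).$$

Thus $\Phi\le C(\|x'\|+\|y'\|)$. Bounded definable curves have finite length, which proves the claim. Being monotone near $-\infty$, the function $\Phi$ tends to zero there, and

$$\Psi(\tau)=\sum_{j\in\mathbb Z,\ j<\tau}\Phi(j)\to0\qquad\text{as }\tau\to-\infty .$$

Let $x_0\notin S$, and take $\delta$ small, so that $\tau_0$ is low. As long as the iterates stay in $K'$, each initial part of the block (21) has mass at most $\Phi(j)^2$ and displacement at most $C\Phi(j)$. Therefore $\|x_t-x_0\|\le C\Psi(\tau_0)\le\epsilon$. By Theorem 4.3, the next sweep moves the point by at most $C\delta\le\epsilon$. By induction, the sequence never leaves $K'$, and hence stays in $B(x_0,\epsilon)$.

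Each block has finite mass and is therefore finite. The displacement bounds $C\Phi(j)$ are summable, so the sequence converges. Also $\sum_t\mu_t\le\sum_{j<\tau_0}\Phi(j)^2<+\infty$. By (5), the squared residuals are summable, and the limit lies in $S$. Finally, Theorem 4.3(i) gives

$$t\,r(x_t)^2\le C\sum_{t/2\le s\le t}r(x_s)^2\to0 .\qquad\square$$

**Corollary 4.1.** For closed definable sets with $S\ne\varnothing$, there is a neighborhood of $S$ from which every SOSP converges to a point of $S$. Any SOSP with a cluster point in $S$ converges to that point.

**Proof.** Apply Theorem 4.4 with $K$ a ball centered at a point of $S$. For the second assertion, apply it to a tail of the sequence. □

**4.5. Questions Relative to the Hypotheses.** Definability cannot be replaced by smoothness in Theorem 4.3.

**Example 4.1.** In $\mathbb R\times\mathbb C$, let

$$S_j=\{(s,g_j(s)):s\in\mathbb R\},\qquad g_j(s)=e^{2\pi\mathrm ij/3}e^{(1-2\mathrm i)s},\qquad j=1,2,3 .$$

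Start on $S_3$ and project cyclically onto $S_1,S_2,S_3$. Then the ratios $r(x_t)/r(x_0)$ have no bound independent of $x_0$.

**Proof.** Let $\tilde s$ be the abscissa of a projection of $(s,g_j(s))$ onto $S_{j+1}$, with indices modulo 3. Then $|\tilde s-s|\le\sqrt3e^s$. As $s\to-\infty$, stationarity gives

$$\tilde s-s=-\langle g_{j+1}(\tilde s)-g_j(s),g_{j+1}'(\tilde s)\rangle=(\sqrt3-3/2)e^{2s}+O(e^{4s}).$$

Below some fixed $s_*<0$, each projection thus increases $s$ by between $e^{2s}/5$ and $e^{2s}/4$. Every sequence started at an abscissa $s_0<s_*-1$ has an iterate with abscissa in $[s_*-1,s_*]$. Since the curves are disjoint, its residual is at least a fixed positive number. On the other hand, $r(x_0)\le\sqrt3e^{s_0}$. □

**Comment 4.1.** The bound $T$ on the length of a sweep is needed for the uniformity in Theorem 4.3. Take two nearly parallel lines in the plane at distance about 1 from $x_0$, and a third line through $x_0$ perpendicular to one of them. Long alternation between the first two leads toward their intersection. As their angle tends to zero, this point moves arbitrarily far from the third line.

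## 5. Application to Digital Signal Restoration

In the restoration problem of Ref. 1, a signal $x\in\mathbb R^n$ is estimated from blurred and noisy data $y$, with a known blur matrix $H$. Convex sets bound the entries, the energy, and the periodogram of $y-Hx$. A nonconvex set requires $x$ to be nonnegative and sparse.

All these sets are described by polynomials of degree at most two, in which $H$, $y$, and the thresholds enter only through the coefficients. Suppose that each set is nonempty. For the classical MOSP, the constant in Theorem 4.3 then depends only on $n$. It does not depend on the conditioning of the blur, or on whether the thresholds are loose enough to make the problem consistent. Once the test $r(x_t)\le\epsilon$ is passed, every later residual is at most $C\epsilon$.

One may add a bound on the relative entropy $\sum_ix_i\log(x_i/\bar x_i)$ with respect to a positive prior $\bar x$. This function is not analytic where a coordinate vanishes, which is where sparse signals lie. It is definable, however, so the same conclusions hold. If the constraints are consistent, Corollary 4.1 shows that any estimate close enough to a feasible signal generates a sequence converging to a feasible signal.

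## 6. Conclusions

On closed definable subsets of a Euclidean space, the MOSP with sweeps of bounded length is a descent method for the residual, up to a constant factor. This holds for any number of sets, from any starting point, and uniformly over definable families. It implies local convergence to a common point without any condition on how the sets meet.

The results do not say that a distant starting point leads to a solution. A bounded sequence may stall, although only in a bounded number of ranges of the residual. Two questions are left open here: the size of the constant in terms of dimension and degree, and whether local convergence persists in every o-minimal structure when the delays between uses of a set are unbounded.
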